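# On the approximability of the directed minimum $s-t$ cut problem with a cardinality budget

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper deals with the minimum $s-t$ cut problem under a cardinality budget. We are given a directed graph on $n$ nodes with nonnegative arc costs, two nodes $s$ and $t$, and a bound $b$. We seek a cheapest $s-t$ cut whose source side has at most $b$ nodes. For every fixed $\varepsilon>0$, we give a randomized polynomial-time $O(n^{1/4+\varepsilon})$-approximation algorithm that never violates the budget. General submodular minimization gives the exponent $1/2$, which cannot be improved for functions given by an oracle. We also show that the exponent $1/4$ is optimal, assuming the Dense versus Random conjecture for hypergraphs.

**Keywords** Minimum $s-t$ cut problem · Budget constraints · Directed graphs · Approximation algorithms

**Mathematics Subject Classification** 90C27 · 90C35 · 68W25

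## 1 Introduction

Let $G=(V,A)$ be a directed graph with $n$ nodes, two distinguished nodes $s$ and $t$, and costs $c:A\to\mathbb Z_+$. For $C\subseteq V$, let $\delta^+(C)$ denote the set of arcs leaving $C$, and write $c(C)=c(\delta^+(C))$. The set $C$ is an $s-t$ *cut* if $s\in C$ and $t\notin C$. Given an integer $b\ge1$, the *directed minimum $b$-size $s-t$ cut problem* (DSCP for short) asks for an $s-t$ cut $C$ with $|C|\le b$ that minimizes $c(C)$.

The DSCP is a basic case of the budgeted minimum $s-t$ cut problem studied by Aissi and Mahjoub [1]. It is obtained by joining every node other than $t$ to $t$ by an arc that costs nothing and uses one unit of the budget. It models the containment of a process that spreads from $s$ along one-way links: at most $b$ sites may be lost, and the cost of the blocked links is to be minimized [7].

In undirected graphs the problem has an $O(\log n)$-approximation algorithm [8], based on Räcke's tree decompositions [10]. These decompositions do not apply to directed cuts. Our aim is to determine the approximability of the directed problem when the budget must be respected exactly.

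### 1.1 Related work

The minimum $s-t$ cut problem with one general budget is strongly NP-hard [9]. Chestnut and Zenklusen [4] give a $2(n-1)$-approximation algorithm for its undirected version, and relate it to the densest $k$-subgraph problem. Aissi and Mahjoub [1] describe the minimal basic solutions of its linear relaxation in terms of nested cuts.

For a cardinality budget, Hayrapetyan et al. [7] give bicriteria algorithms, which may exceed the size bound. Zhang [13] respects the bound and obtains the ratio $\frac{b+1}{b+1-b^*}$, where $b^*$ is the size of an optimal cut. This ratio is $b+1$ when the budget is tight.

Svitkina and Fleischer [12] study submodular minimization under a lower bound on the cardinality. Their algorithm attains half of the required cardinality at $O(\sqrt{n/\log n})$ times the optimal cost, and they prove that this is best possible in the oracle model. Applying it $O(\log n)$ times to the sink side gives the ratio $O(\sqrt{n\log n})$ for the DSCP. We know of no better earlier bound in terms of $n$.

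The closest work is that of Chlamtáč, Dinitz and Makarychev [5] on the minimum $k$-union problem, where one chooses $k$ out of $m$ sets so as to minimize their union. They obtain the ratio $O(m^{1/4+\varepsilon})$ by the log-density method of Bhaskara et al. [2]. They also propose the conjecture under which this exponent is optimal. In their problem, each chosen set comes with an explicit list of elements to be paid for. In a directed graph, a node can be separated from $s$ in exponentially many ways, at any distance from it.

### 1.2 Our contributions

For every fixed $\varepsilon>0$, we give a randomized polynomial-time $O(n^{1/4+\varepsilon})$-approximation algorithm for the DSCP, on arbitrary directed graphs with arbitrary nonnegative costs. Under the conjecture of [5], no polynomial-time algorithm has ratio $O(n^{1/4-\varepsilon})$. This lower bound is a direct adaptation of the one in [5], and the algorithm is our main contribution.

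The algorithm repeatedly guesses an arc of an optimal cut, uses it to narrow down a set of candidate nodes, and enlarges this set again. This alternation follows the caterpillar constructions of [2, 5]. To carry it out in a general network we use three ingredients.

- We compute a random partition of the nodes into small classes, such that any fixed set with a cheap cut meets few classes in expectation. It comes from arborescence packings, and was suggested by the confluent flows of Chen et al. [3].
- We truncate flows so as to obtain a second partition whose classes have small intersections with those of the first. Any loss in these intersections is offset by a better initial set of candidates.
- We always route the nodes of a class in the same flow. This prevents the candidates from accumulating in a few classes.

### 1.3 Organization

Section 2 presents the algorithm and its analysis. Section 3 contains the conditional lower bound.

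## 2 An approximation algorithm

We first observe that the linear relaxation considered in [1] cannot give a sublinear ratio.

**Example 1** Take a directed cycle on $q=n-2$ nodes and an arc from $s$ to the cycle, all with unit costs, and let $b=q$. A feasible cut omits a node of the cycle, so it costs at least $1$. Giving the potential $1-1/q$ to every node of the cycle satisfies the budget fractionally and costs $1/q$.

Our main result is the following.

**Theorem 1** *For every fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm for the DSCP that always returns an $s-t$ cut $C$ with $|C|\le b$. With probability at least $1-1/n$, the cost of $C$ is $O(n^{1/4+\varepsilon})$ times the optimum.*

We may assume that $\varepsilon<1/4$. The algorithm reverses the arcs and builds the sink side greedily. Each step is an instance of the following problem.

**Definition 1** A *rooted network* $H$ is a directed graph on $U\cup\{r\}$ with positive rational capacities $c$. Given an integer $1\le k\le|U|$, a set $X\subseteq U$ is *deficient* if $c(X)<\min\{|X|,k\}$.

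**Theorem 2** *Fix $0<\varepsilon<1/4$. Suppose that a rooted network has a set $T\subseteq U$ with $|T|\ge k$ and $c(T)<k/|U|^{1/4+\varepsilon}$. Then a randomized polynomial-time algorithm finds a deficient set with probability at least $1/2$.*

Theorem 2 will follow from six lemmas. Until the end of its proof we write
$$n=|U|,\qquad g=n^{1/4+\varepsilon},\qquad d=k/g,\qquad \ell=n/k,$$
and we use the following conventions.

- The set $T$ is fixed and unknown to the algorithm. It satisfies $|T|\ge k$ and $c(T)<d$.
- Since $T$ is deficient, small instances can be solved by enumeration. We therefore assume that $n$ is large in terms of $\varepsilon$.
- The algorithm stops as soon as it meets a deficient set. **The lemmas describe what happens when it does not stop.**
- For a vector $w$, we let $w(X)=\sum_{v\in X}w_v$. We write $a\lesssim a'$ if $a\le(\log n)^{K}a'$ for a constant $K$ depending only on $\varepsilon$.

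To *test* a vector $w\in[0,1]^U$, put $\tilde w=w/\max\{1,w(U)/k\}$ and try to send $\tilde w_v$ units from every node $v$ to $r$, simultaneously and within the capacities. If this is impossible, a minimum cut computation gives a set $X\subseteq U$ with
$$c(X)<\tilde w(X)\le\min\{|X|,k\}.$$
This set is deficient. Otherwise we obtain a flow, which we decompose into polynomially many weighted simple paths.

**Lemma 1** *Every tested vector $w$ satisfies $w(T)/d\le\max\{1,w(U)/k\}$.*

*Proof* All the flow that starts in $T$ crosses $\delta^+(T)$. Hence $\tilde w(T)\le d$. □

We will construct polynomially many vectors, one of which contradicts Lemma 1. They are produced by the following operation, which we call *sieving*.

**Lemma 2** *Let $\mathcal R$ be a partition of $U$, and let $w\in[0,1]^U$ satisfy $w(B)\le k$ for all $B\in\mathcal R$. In polynomial time one can compute, for every arc $e$, a vector $y^e\in[0,1]^{\mathcal R}$ with*
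$$\sum_{B\in\mathcal R}y^e_B\le \frac{2w(U)}k+1. \tag{1}$$
*Moreover, for every $T^*\subseteq T$ with $w(T^*)>0$, some arc $e$ satisfies*
$$\sum_{B:\,B\cap T^*\ne\emptyset}y^e_B\ge \frac{w(T^*)}d. \tag{2}$$

*Proof* Pack the classes greedily into at most $2w(U)/k+1$ groups, each of weight at most $k$. Test the restriction of $w$ to each group. Let $y^e_B$ be the total weight of the paths that start in $B$ and use $e$, divided by $c_e$.

The values $y^e_B$ within one group sum to at most $1$. This gives $y^e_B\le1$ and (1). Every path that starts in $T^*$ uses an arc of $\delta^+(T)$, so
$$\sum_{e\in\delta^+(T)}c_e\sum_{B:\,B\cap T^*\neq\emptyset}y^e_B\ \ge\ w(T^*).$$
As $c(T)<d$, some arc satisfies (2). □

The *outputs* of the sieve are the vectors $w'=\sum_By^e_B\mathbf 1_B\in[0,1]^U$, one for each arc $e$.

Sieving is most useful when $T$ meets few classes. To find such a partition we use the fractional form of Edmonds' branching theorem [6]; see also [11, Chaps. 52–53]. It states the following. If every nonempty set of non-root nodes has outgoing capacity at least $1$, then the capacity vector dominates a convex combination of spanning arborescences directed towards the root. Such a combination can be computed in polynomial time.

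**Lemma 3** *Let $z\in\mathbb Q_+^U$ satisfy $z(U)\le n$. In polynomial time one can draw a decomposition $z=z^1+\dots+z^q$ into nonnegative vectors, called pieces, such that $z^i(U)\le2\ell$ for all $i$ and*
$$\mathbb E\,\big|\{i: z^i(T)>0\}\big|\le 8d+z(T)/\ell .$$

*Proof* We first associate a random decomposition with any set $X\subseteq U$ such that $c(X)\le k/4$. We then choose $X$ at random.

We have $|X|<k$, as otherwise $X$ is deficient. Let $Y$ be the set of nodes $v\in U\setminus X$ that belong to some set $X_v\subseteq U\setminus X$ of outgoing capacity less than $1/2$ in $H-X$. These nodes are found by minimum cut computations. If $|Y|\ge k$, take the sets $X_v$ of $k$ distinct nodes of $Y$. Their union with $X$ has at least $k$ nodes and capacity at most $k/2+k/4$, so it is deficient. Hence $|Y|<k$. Testing $\mathbf 1_X$ and $\mathbf 1_Y$ gives
$$|T\cap(X\cup Y)|\le2d. \tag{3}$$

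In $H-X$, contract $Y$ into $r$. By the definition of $Y$, Edmonds' theorem applies to the capacities $2c$. It gives a random forest, directed towards the roots $Y\cup\{r\}$, that contains each arc $e$ with probability at most $2c_e$. Add the nodes of $X$ to the forest as isolated roots.

Cut the mass $z_u$ of each node $u$ into $\lceil z_u/\ell\rceil$ packets of mass at most $\ell$, and process the forest from the leaves to the roots. A node collects its own packets and those sent by its children. As long as their total mass is at least $\ell$, it merges some of them into a *full piece* of mass in $[\ell,2\ell]$. It then merges the remaining packets into one packet, of mass less than $\ell$, and sends it to its parent. At a root, this last packet becomes a piece. Packets are never split, and each piece records the nodes from which its mass came.

Consider a piece that contains mass from $T$ and is formed outside $T$. It contains a packet that crossed a forest arc of $\delta^+(T)$. At most one packet crosses each arc, so the expected number of such pieces is at most $2d$. By (3), at most $2d$ pieces that are not full are formed in $T$. At most $z(T)/\ell$ full pieces are formed in $T\cap X$, since the nodes of $X$ receive no packets.

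Let $\tau^X_u$ be the expected number of full pieces formed at $u$ if $u\in U\setminus X$, and let $\tau^X_u=0$ if $u\in X$. We have shown that the expected number of pieces with mass in $T$ is at most
$$4d+z(T)/\ell+\tau^X(T). \tag{4}$$
The vector $\tau^X$ can be computed from the convex combination, and $\tau^X(U)\le z(U)/\ell\le k$.

It remains to choose $X$ so that $\mathbb E\,\tau^X(T)\le4d$. We maintain a vector $h=\sum_j\lambda_j\tau^{X_j}$, with $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$, such that
$$h(S)\le4c(S)\quad\text{for all }S\subseteq U. \tag{5}$$
Initially $h=0$. By submodularity, the union $X$ of all the sets that are tight in (5) is tight. Thus $c(X)=h(X)/4\le k/4$, and $\tau^X$ is defined. Add $\lambda\tau^X$ to $h$, where $\lambda$ is as large as possible subject to (5) and $\sum_j\lambda_j\le1$. The set $X$ is found by a minimum cut computation. The value $\lambda$ is found by linear programming, since (5) says that $h$ can be routed to $r$ within the capacities $4c$.

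If the coefficients still sum to less than $1$, then some set $S$ with $\tau^X(S)>0$ has become tight. This set is not contained in $X$, and $X$ remains tight. Hence the union of the tight sets grows, and the coefficients sum to $1$ after at most $n+1$ steps.

Choose $X_j$ with probability $\lambda_j$. Then $\mathbb E\,\tau^X(T)=h(T)\le4d$ by (5), and the lemma follows from (4). □

We turn pieces into classes as follows.

**Definition 2** Suppose that each $v\in U$ has a probability distribution $p_v$ on $U\cup\{r\}$. Put $z_u=\sum_vp_v(u)$ for $u\in U$, and apply Lemma 3 to $z$. Independently, each node $v$ draws an *endpoint* $u$ from $p_v$. If $u\ne r$, it then chooses piece $i$ with probability $z^i_u/z_u$. Nodes that choose the same piece form a class, and nodes with endpoint $r$ form singletons. This is the *partition induced by $p$*.

Given the pieces, the class of piece $i$ has expected size $z^i(U)\le2\ell$. If $\ell\ge n^{1/4}$, Chernoff's bound shows that, with probability $1-o(1)$, all classes have size at most $4\ell$.

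**Lemma 4** *Suppose that $k\le n^{3/4}$. In polynomial time one can draw a partition $\mathcal P$ of $U$ such that, with probability at least $0.9-o(1)$, all classes have size at most $4\ell$ and $T$ meets at most $100d$ classes.*

*Proof* Testing $\mathbf 1_U$ gives $|T|\le d\ell$. Let $\mathcal P$ be the partition induced by the distributions with $p_v(v)=1$. Every node of $T$ chooses a piece with mass in $T$. By Lemma 3, the expected number of these pieces is at most $9d$. Markov's inequality completes the proof. □

When $k<\sqrt n$, we need a second partition that cuts across $\mathcal P$. Divide $U$ into sets $U_1,\dots,U_m$ of size at most $k$, called *blocks*, and test each vector $\mathbf 1_{U_j}$. Every node then has paths to $r$ of total weight $1$, and the paths of each block respect the capacities.

**Definition 3** A *truncation* assigns to each of these paths a probability distribution on its nodes, and stops the path at a node drawn from this distribution. The weight of a path is shared accordingly among its prefixes, which we call truncated paths.

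**Lemma 5** *For every $\sigma\ge1$, one can compute in polynomial time a truncation with the following properties.*

*(i) The truncated paths that use an arc $e$ have total weight at most $\sigma c_e$.*

*(ii) For every $u\in U$, each block contributes at most a fraction $1/\sigma$ of the weight that stops at $u$.*

*Proof* Both conditions are linear in the stopping probabilities, so it suffices to prove that they can be satisfied.

Give each arc $e$ a number $q_e\in[0,1]$. A path that is about to use $e$ continues with probability $q_e$, and otherwise stops at the tail of $e$. Let $a_e(q)$ be the total weight that arrives at $e$ in this process. The map
$$q\longmapsto\left(\frac{\sigma c_e}{\max\{\sigma c_e,\ a_e(q)\}}\right)_e$$
is continuous from the unit cube to itself. By Brouwer's theorem it has a fixed point $q$.

At this point $q_ea_e(q)\le\sigma c_e$, which is (i). If $q_e<1$, then $a_e(q)>\sigma c_e$, while each block contributes at most $c_e$ to $a_e(q)$. All paths arriving at $e$ stop with the same probability. Hence each block contributes at most a fraction $1/\sigma$ of the weight stopped by $e$. Summing over the arcs that leave $u$ gives (ii). □

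A large value of $\sigma$ mixes the blocks well, but allows paths to leave $T$ before they stop. The next lemma uses the two consecutive scales between which they begin to leave. The smaller scale gives the second partition, and the larger one gives the initial vector.

**Lemma 6** *Suppose that $n^{1/4}\le k\le n^{1/2-\varepsilon}$, and put $D=\ell/k$. Let $\mathcal P$ satisfy the conclusion of Lemma 4. In polynomial time one can draw a list of triples $(\sigma,\mathcal Q,w)$, where $k\le\sigma\le4\ell$, $\mathcal Q$ is a partition of $U$, and $w\in[0,1]^U$. With probability at least $0.9-o(1)$, one of these triples and some set $T^*\subseteq T$ satisfy the following conditions.*

*(a) The classes of $\mathcal Q$ have size at most $4\ell$, and $|B\cap B'|\lesssim D\ell/\sigma$ for all $B\in\mathcal P$ and $B'\in\mathcal Q$.*

*(b) Every class $B$ of $\mathcal P$ or $\mathcal Q$ that meets $T^*$ satisfies $|B\cap T^*|\gtrsim g$.*

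*(c) We have $w(U)\le\sigma$, $w(T^*)\gtrsim g$, and $w(B)\le 6D$ for all $B\in\mathcal P$.*

*Proof* List the nodes class by class according to $\mathcal P$. Cut this list into $m=\lceil\ell\rceil$ consecutive blocks, all of size $k$ except possibly the last. Each class meets at most $4D+2\le6D$ blocks.

Apply Lemma 5 for $\sigma=k,2k,4k,\dots$, up to the first value that exceeds $m$. This last value is at most $4\ell$. For it, property (ii) implies that no weight stops in $U$, as there are only $m$ blocks.

For each $\sigma$, let $p^\sigma_v$ be the distribution of the last node of the truncated paths of $v$, and let $\mathcal Q^\sigma$ be the partition induced by $p^\sigma$. For each arc $e$, let $w^{\sigma,e}_v$ be the weight of the truncated paths of $v$ that use $e$, divided by $c_e$. Then
$$w^{\sigma,e}(U)\le\sigma\qquad\text{and}\qquad w^{\sigma,e}(U_j)\le1\ \text{ for every block }U_j. \tag{6}$$
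Test all these vectors. The list consists of the triples $(\sigma,\mathcal Q^{\sigma/2},w^{\sigma,e})$ with $\sigma\ge2k$.

For each $v\in T$, consider the smallest $\sigma$ with $p^\sigma_v(T)\le1/2$. There are $O(\log n)$ possible values. Hence one value $\sigma$ is shared by a set $T_1\subseteq T$ with $|T_1|\gtrsim k$. Fix this value. A truncated path that starts in $T$ and ends outside $T$ uses an arc of $\delta^+(T)$. Averaging as in Lemma 2, we find that for every nonempty $T'\subseteq T_1$ there is an arc $e$ with
$$w^{\sigma,e}(T')\ge\frac{|T'|}{2d}. \tag{7}$$
If $\sigma=k$, then (6), (7) and Lemma 1 give $g\lesssim d$. This is impossible, since $g/d=g^2/k\ge n^{3\varepsilon}$. Thus $\sigma\ge2k$, and we set $\mathcal Q=\mathcal Q^{\sigma/2}$.

We first prove (a). Let $z=\sum_iz^i$ be the decomposition used to construct $\mathcal Q$. By Lemma 5(ii), the expected number of nodes of a given block that choose piece $i$ is at most $2z^i(U)/\sigma\le4\ell/\sigma$. For a class of $\mathcal P$, this expectation is therefore at most $24D\ell/\sigma$. The latter bound is at least $D\ge n^{2\varepsilon}$. Hence Chernoff's bound gives (a) with probability $1-o(1)$.

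A path that stops in $T$ crosses $\delta^+(T)$ in its discarded part. So each block contributes at most $d$ to $z(T)$, and $z(T)\le md\le2\ell d$. By Lemma 3 and Markov's inequality, with probability at least $0.9$ there are at most $100d$ pieces with mass in $T$.

Let $T_2$ be the set of nodes of $T_1$ whose endpoint in the construction of $\mathcal Q$ lies in $T$. By the minimality of $\sigma$, the nodes of $T_1$ belong to $T_2$ independently, each with probability greater than $1/2$. Hence $|T_2|\ge|T_1|/4$ with probability $1-o(1)$. When all these events occur, $T_2$ meets at most $100d$ classes of each partition.

Now prune $T_2$. As long as some class of $\mathcal P$ or $\mathcal Q$ contains a positive number of remaining nodes that is less than $|T_2|/(400d)$, delete these nodes. Each class is used at most once, so at most half of $T_2$ is deleted. The remaining set $T^*$ satisfies $|T^*|\gtrsim k$, and it satisfies (b) because $k/d=g$. Finally, (c) follows from (6) and from (7) with $T'=T^*$. □

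We can now combine the lemmas.

**Proof of Theorem 2** Write $k=n^{1/2\pm x}$ with $x\ge0$. The algorithm tests the singleton vectors and $\mathbf 1_U$, and then performs the sieves described below. It tries every triple of Lemma 6, follows every output of every sieve, and tests all the resulting vectors. A branch on which the hypothesis of Lemma 2 fails is abandoned. Each branch has $O(1/\varepsilon)$ sieves, so the running time is polynomial for fixed $\varepsilon$.

The random choices in Lemmas 4 and 6 fail with probability at most $0.2+o(1)$. We assume that they do not fail and that no deficient set is found, and we derive a contradiction.

*Case 1: $x\ge1/4$.* If $k\le n^{1/4}$, then $d<1$, and a singleton of $T$ contradicts Lemma 1. If $k\ge n^{3/4}$, Lemma 1 applied to $\mathbf 1_U$ gives $k\le d\ell$. This means that $g\le\ell\le n^{1/4}$, which is false.

*Case 2: $x<\varepsilon$.* Sieve $\mathbf 1_U$ with the partition into singletons. Some output $w$ has $w(U)\le3\ell$ and $w(T)\ge k/d=g$. Lemma 1 gives
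$$g^2\le\max\{k,3\ell\}\le3n^{1/2+\varepsilon},$$
whereas $g^2=n^{1/2+2\varepsilon}$.

In the remaining cases we have $\varepsilon\le x<1/4$. Put
$$J=\Big\lfloor\frac1{4x}\Big\rfloor,\qquad\theta=\frac14-Jx,$$
so that $J\ge1$ and $0\le\theta<x$.

We will use Lemma 2 in the following form. Suppose that the classes of $\mathcal R$ have size at most $4\ell$, and that each class meeting $T^*$ contains $\gtrsim g$ of its nodes. Suppose also that $w$ satisfies the hypothesis of Lemma 2, and that $w(U)\lesssim S$ for some $S\ge k$. Then some output $w'=\sum_By_B\mathbf 1_B$ satisfies
$$\sum_By_B\lesssim\frac Sk,\qquad w'(U)\lesssim\frac{S\ell}k,\qquad w'(T^*)\gtrsim\frac gd\,w(T^*). \tag{8}$$

*Case 3: $k=n^{1/2+x}$.* Take $\mathcal P$ from Lemma 4. Let $T^*$ consist of the nodes of $T$ whose class contains at least $g/200$ nodes of $T$. At most $100d\cdot g/200=k/2$ nodes of $T$ are excluded, so $|T^*|\ge k/2$.

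Start from $w^0=\mathbf 1_U$ and sieve $J$ times with $\mathcal P$. The hypothesis of Lemma 2 always holds, because $4\ell\le k$. For $i<J$ we have
$$n(\ell/k)^i=n^{1-2ix}\ge n^{1/2+2x}\ge k,$$
so (8) applies at every step. On some branch we obtain
$$w^J(U)\lesssim n(\ell/k)^J,\qquad w^J(T^*)\gtrsim k(g/d)^J.$$
Here $g/d=g^2/k\ge n^{-x}$. Therefore
$$\frac{w^J(T)}d\gtrsim n^{\varepsilon+\theta},\qquad \max\Big\{1,\frac{w^J(U)}k\Big\}\lesssim\max\{1,n^{2\theta-x}\}\le n^{\theta}.$$
This contradicts Lemma 1.

*Case 4: $k=n^{1/2-x}$.* Here $D=\ell/k=n^{2x}$. Take $\mathcal P$ from Lemma 4, and take $(\sigma,\mathcal Q,w^0)$ and $T^*$ from Lemma 6. Sieve $J-1$ times, using $\mathcal P$ first and then alternating between $\mathcal Q$ and $\mathcal P$.

We claim that on some branch, for $0\le i\le J-1$,
$$w^i(U)\lesssim\sigma D^i,\qquad w^i(T^*)\gtrsim g(g/d)^i,\qquad w^i(B)\lesssim D^{i+1}, \tag{9}$$
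where $B$ ranges over $\mathcal P$ if $i$ is even and over $\mathcal Q$ if $i$ is odd.

For $i=0$ this is Lemma 6(c). Suppose that (9) holds for some $i\le J-2$. Since
$$D^{i+1}\le n^{2x(J-1)}\le k\,n^{-x},$$
the hypothesis of Lemma 2 holds for large $n$. Apply (8) with $S=\sigma D^i\ge k$. This gives the first two bounds of (9) for $i+1$. The vector $w^{i+1}$ is a combination of classes of one partition, with coefficients whose sum is $\lesssim\sigma D^i/k$. By Lemma 6(a), every class $B$ of the other partition satisfies
$$w^{i+1}(B)\lesssim\frac{\sigma D^i}k\cdot\frac{D\ell}\sigma=D^{i+2}.$$
This proves the claim.

Finally, sieve $w^{J-1}$ with the partition into singletons. Since $k\le\sigma\le4\ell$, some output $w^J$ satisfies
$$w^J(U)\lesssim D^J,\qquad w^J(T)\gtrsim(g/d)^J.$$
Here $g/d\ge n^x$ and $d=n^{1/4-x-\varepsilon}$. Therefore
$$\frac{w^J(T)}d\gtrsim n^{\varepsilon+x-\theta},\qquad\max\Big\{1,\frac{w^J(U)}k\Big\}\lesssim\max\{1,n^{x-2\theta}\}\le n^{x-\theta}.$$
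This again contradicts Lemma 1. □

**Proof of Theorem 1** Let $n=|V|$ again. Let $X^*$ be the sink side of an optimal cut, and let OPT be its cost. If $\mathrm{OPT}>0$, we may assume, by trying all powers of two up to twice the total cost, that we know a number $\beta$ with $\mathrm{OPT}<\beta\le2\,\mathrm{OPT}$. To cover the case $\mathrm{OPT}=0$, we also try $\beta=1/n$. Put $\gamma=\lceil n^{1/4+\varepsilon}\rceil\le n$.

We maintain a set $Y$ with $t\in Y$ and $s\notin Y$. Initially $Y$ is the sink side of an unconstrained minimum $s-t$ cut, whose cost is at most OPT.

Suppose that $k=n-b-|Y|$ is positive. Form a rooted network from $G-Y$ by reversing the arcs, deleting those of cost zero, and taking $r=s$. The capacities are the costs multiplied by $k/(\gamma\beta)$. The set $T=X^*\setminus Y$ has at least $k$ nodes. Each arc leaving $T$ in this network is the reverse of an arc of the optimal cut, so $T$ has capacity less than $k/\gamma$.

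By Theorem 2, $O(\log n)$ independent trials find a deficient set $X$ with probability at least $1-1/n^2$. Add $X$ to $Y$. The cost of the cut $V\setminus Y$ increases by less than
$$\gamma\beta\,\frac{\min\{|X|,k\}}k. \tag{10}$$
After at most $n$ steps we have $|V\setminus Y|\le b$.

If $\mathrm{OPT}=0$, the bound (10) is at most $1$, so the integral cost remains zero. Otherwise, since $k$ decreases by $|X|$ at each step, the bounds (10) sum to at most $\gamma\beta(1+\ln n)$. The ratio is thus $O(n^{1/4+\varepsilon}\log n)$, and running the algorithm with $\varepsilon/2$ absorbs the logarithm.

A run is abandoned if all the trials of some step fail. We return the cheapest feasible cut found over all values of $\beta$, with $\{s\}$ included as a candidate. The output is therefore always feasible. □

## 3 Complexity of improving the exponent

In this section we show that the exponent in Theorem 1 is optimal under a conjecture of Chlamtáč, Dinitz and Makarychev [5]. We need only the following special case of it.

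**Assumption 1** (Dense versus Random for hypergraphs) For every fixed integer $\rho\ge3$ and every fixed $0<\eta<1/4$, no randomized polynomial-time algorithm distinguishes the following two kinds of $\rho$-uniform hypergraphs on $N$ vertices with success probability at least $2/3$ in both cases.

- *Random:* each $\rho$-subset is a hyperedge independently with probability $N^{2-\rho}$.
- *Dense:* there are at most $N^2$ hyperedges, and some set of at most $\sqrt N$ vertices contains at least $N^{1-\eta}$ of them.

The next proof adapts their lower bound for the minimum $k$-union problem.

**Theorem 3** *Under Assumption 1, for every fixed $0<\varepsilon<1/4$, the DSCP has no randomized polynomial-time $O(n^{1/4-\varepsilon})$-approximation algorithm, even on acyclic graphs.*

*Proof* Take $\eta=\varepsilon/2$ and $\rho=\lceil1/\eta\rceil$. Given a hypergraph, create nodes $s$ and $t$, a node for each vertex, and a node for each hyperedge. Add the following arcs:

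- an arc of cost $1$ from $s$ to each vertex;
- an arc of cost $N+1$ from each vertex to each hyperedge containing it;
- an arc of cost $0$ from each hyperedge to $t$.

Put $K=\lceil N^{1-\eta}\rceil$ and $b=n-1-K$. A cut is feasible exactly when its sink side has at least $K$ nodes besides $t$.

In the dense case, put the dense vertex set and its hyperedges on the sink side. This gives a feasible cut of cost at most $\sqrt N$.

In the random case, consider a feasible cut of cost at most $N^{1-2\eta}$. It contains no arc of cost $N+1$. Hence, for large $N$, its sink side contains a set $S$ of at most $N^{1-2\eta}$ vertices and at least $K/2$ hyperedges lying inside $S$. For a fixed $S$, the expected number of hyperedges inside $S$ is at most
$$|S|^\rho N^{2-\rho}\le N^{2-2\eta\rho}\le1.$$
The probability that there are at least $K/2$ of them is therefore at most $1/\lceil K/2\rceil!$. There are at most $(N+1)^{N^{1-2\eta}}$ choices of $S$. By the union bound, with probability $1-o(1)$ every feasible cut costs more than $N^{1-2\eta}$.

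The optima in the two cases thus differ by a factor of at least $N^{1/2-\varepsilon}$. In the dense case $n=O(N^2)$, so a ratio of $O(n^{1/4-\varepsilon})$ is $O(N^{1/2-2\varepsilon})$. An algorithm with this ratio would distinguish the two cases. □

## 4 Conclusion

We have shown that, for every fixed $\varepsilon>0$, the directed minimum $s-t$ cut problem with a cardinality budget can be approximated within $O(n^{1/4+\varepsilon})$ in randomized polynomial time. Under the Dense versus Random conjecture for hypergraphs, the exponent $1/4$ cannot be lowered.

Our proof does not cover budgets given by arbitrary node weights. Lemma 3 uses the fact that every node counts towards the budget, because this is what limits the number of poorly connected nodes. It remains open whether the same exponent can be attained for weighted nodes.
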